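# A Short Proof of the Limit Theorem for Non-Smooth Semiparametric M-Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Delsol and Van Keilegom obtained, under high-level conditions, the limit law of an M-estimator whose criterion is non-smooth and contains an estimated nuisance parameter. We give a short proof of their theorem. Like the original proof, it requires i.i.d. data and a criterion that is a sample mean at the true nuisance parameter; an example shows that independence cannot be omitted. The original argument rests on the bracketing central limit theorem, and hence on chaining with adaptive truncation. We chain along increasing lower brackets instead. The links are then nonnegative, their lower tails are sub-Gaussian, and none of them has to be truncated. No maximal inequality, central limit theorem, Gaussian uniqueness lemma or argmax theorem is quoted. Two of the original hypotheses, on the behaviour of the limit process at infinity and on the measurability of its maximizer, turn out to be unnecessary.

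**Key Words:** Argmax; Asymptotic distribution; Bracketing; Chaining; M-estimation; Nuisance parameter.

## 1 Introduction

Let $\theta_0$ maximize a criterion $M(\theta,h_0)$ in which $h_0$ is an unknown nuisance parameter, and let $\widehat\theta$ approximately maximize an empirical criterion $M_n(\theta,\widehat h)$ built from a preliminary estimator $\widehat h$. If $M_n$ is not smooth in $\theta$, the rate of convergence $r_n$ may be slower than $n^{1/2}$ and the limit need not be normal. The main result of Delsol and Van Keilegom (2015, Theorem 3), hereafter DVK, gives conditions under which $r_n(\widehat\theta-\theta_0)$ converges in law to the maximizer of a Gaussian process with drift. It extends the parametric theory of Kim and Pollard (1990) and Van der Vaart and Wellner (1996, Section 3.2). The purpose of this paper is to prove that result by simpler means.

The hard step is the asymptotic equicontinuity of the localized criterion. DVK take it from the proof of the bracketing central limit theorem for triangular arrays (Van der Vaart and Wellner, 1996, Theorem 2.11.9), which descends from Ossiander (1987). That proof bounds the links of a chain with Bernstein's inequality. The links are only square integrable, so a truncation level is chosen at every scale, the chain is stopped at a scale that depends on the observation, and the errors caused by stopping are bounded separately. See Pollard (2002) for an account of this adaptive truncation. One could abbreviate the argument of DVK by quoting more theorems, but it would still depend on this construction.

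We remove the construction. The class of increments of the criterion is symmetric, so it is enough to bound the empirical process from one side. We approximate each function from below by the running maximum of its lower brackets. Every link is then nonnegative, and a sum of independent nonnegative variables has a sub-Gaussian lower tail as soon as the second moments are finite. Ordinary chaining therefore applies, and the Lindeberg condition is needed only to put a floor under the starting point of the chain.

The ingredients of this step are known. For the lower tail bound see Maurer (2003). Combining brackets across scales and counting them by products is part of the classical proof, and one-sided bracketing bounds were used for likelihood ratios by Wong and Shen (1995). The resulting inequality, Lemma 2 below, is a one-sided form of Lemma 19.34 in Van der Vaart (1998). What we have not found in the literature is its proof without adaptive truncation.

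The other steps are short versions of familiar arguments, and we give them in full. The estimator $\widehat h$ is eliminated by absorbing a small term into the left side of an inequality, in the manner of Pakes and Pollard (1989) and Chen, Linton and Van Keilegom (2003). This replaces the sign decomposition in Lemma 5 of DVK. Uniqueness of the Gaussian maximizer is Lemma 2.6 of Kim and Pollard (1990); see also Lifshits (1983). We derive it from differentiability of the maximal value, an idea used by Pimentel (2014), López and Pimentel (2016) and Ota (2026). The last step is the usual argmax argument, in the form that does not presuppose uniqueness (compare Ferger, 2004). In that form it also shows that a global maximizer exists.

Section 2 fixes the setting and lists the general facts on weak convergence that we use. Section 3 states the assumptions and the theorem, and Section 4 gives an example on the role of independence. The proof of the theorem is in the Appendix.

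## 2 Notations and definitions

Let $\Theta\subset\mathbb R^k$ and let $(\mathcal H,d_{\mathcal H})$ be a metric space. The real functions $M$ and $M_n$ on $\Theta\times\mathcal H$ are respectively deterministic and random, and $(\widehat\theta,\widehat h)$ takes values in $\Theta\times\mathcal H$. Write $Pf=\int f\,dP$, $P_nf=n^{-1}\sum_{i=1}^nf(Z_i)$ and $\|f\|_2=(Pf^2)^{1/2}$. The sampling framework is the following.

**(S)** The observations $Z_1,\dots,Z_n$ are i.i.d. with law $P$, and there are integrable functions $m_\theta=m(\cdot,\theta,h_0)$ such that $M_n(\theta,h_0)=P_nm_\theta$ and $M(\theta,h_0)=Pm_\theta$.

No such structure is imposed for $h\ne h_0$. Since we work with lower deviations, we define the empirical process with the sign
$$\nu_nf=\sqrt n\,(P-P_n)f .$$
Stars denote outer probability and outer expectation, and the latter is used in $\|f\|_2$ if $f$ is not measurable. The bracketing number $N_{[\,]}(\epsilon,\mathcal F)$ is the least number of sets $\{f:l\le f\le u\}$, with $l,u$ measurable and $\|u-l\|_2\le\epsilon$, that cover $\mathcal F$.

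Weak convergence is denoted by $\rightsquigarrow$. We use the following facts from Van der Vaart and Wellner (1996).

**(W1)** (Theorems 1.5.4 and 1.5.7, Addendum 1.5.8.) Let $T\subset\mathbb R^k$ be compact, and let $Y_n$ be maps into $\ell^\infty(T)$ whose finite dimensional marginals converge weakly to those of a process $X$. Suppose that for every positive sequence $\eta_n\to0$,
$$\sup_{\gamma,\gamma'\in T,\ \|\gamma-\gamma'\|<\eta_n}|Y_n(\gamma)-Y_n(\gamma')|=o_{P^*}(1).\tag{1}$$
Then $X$ has a version with continuous paths, and $Y_n$ converges weakly to it in $\ell^\infty(T)$.

**(W2)** (Theorem 1.3.4 and Lemma 1.10.2.) In a metric space, and for Borel measurable $U$, we have $U_n\rightsquigarrow U$ if and only if $\limsup_n\mathbb P^*(U_n\in C)\le\mathbb P(U\in C)$ for all closed $C$. If $U_n\rightsquigarrow U$ and $d(U_n,U_n')=o_{P^*}(1)$, then $U_n'\rightsquigarrow U$.

## 3 Asymptotic distribution

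Put $B_n(\theta,h)=M_n(\theta,h)-M_n(\theta_0,h)$ and $B(\theta,h)=M(\theta,h)-M(\theta_0,h)$. Let $F_\delta$ be an envelope of the class
$$\mathcal M_\delta=\{m_\theta-m_{\theta_0}:\|\theta-\theta_0\|\le\delta\}.$$
We write $T_K=\{\gamma\in\mathbb R^k:\|\gamma\|\le K\}$ and $\theta_\gamma=\theta_0+\gamma/r_n$. The localized criterion is
$$X_n(\gamma)=r_n^2B_n(\theta_\gamma,\widehat h).$$
The assumptions are numbered as in DVK.

**(C1)** There are $r_n,v_n\to\infty$ with $r_n\|\widehat\theta-\theta_0\|=O_{P^*}(1)$ and $v_nd_{\mathcal H}(\widehat h,h_0)=O_{P^*}(1)$.

**(C2)** $\theta_0$ is an interior point of $\Theta\subset\mathbb R^k$.

**(C3)** For all $K,K'>0$,
$$\sup_{\substack{\|\theta-\theta_0\|\le K/r_n\\ d_{\mathcal H}(h,h_0)\le K'/v_n}}\frac{|B_n(\theta,h)-B(\theta,h)-B_n(\theta,h_0)+B(\theta,h_0)|}{r_n^{-2}+|B_n(\theta,h)|+|B_n(\theta,h_0)|+|B(\theta,h)|+|B(\theta,h_0)|}=o_{P^*}(1).$$

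**(C4)** For all $K,\eta>0$,
$$\frac{r_n^4}{n}\mathbb E^*\big[F_{K/r_n}^2\big]=O(1),\qquad \frac{r_n^4}{n}\mathbb E^*\big[F_{K/r_n}^2\,1\{r_n^2F_{K/r_n}>\eta n\}\big]\to0.$$

**(C5)** For every $K>0$ and every positive sequence $\eta_n\to0$,
$$\sup_{\gamma,\gamma'\in T_K,\ \|\gamma-\gamma'\|<\eta_n}\frac{r_n^4}{n}\|m_{\theta_\gamma}-m_{\theta_{\gamma'}}\|_2^2\to0.$$

**(C6)** Almost surely, $M_n(\cdot,h_0)$ and $M_n(\cdot,\widehat h)$ are bounded on compact sets.

**(C7)** There are random linear forms $W_n$ with $r_n\|W_n\|=O_{P^*}(1)$, a deterministic bilinear form $V$, and $\beta_n=o_{P^*}(1)$, such that as $t\to0$,
$$\begin{aligned}B(\theta_0+t,\widehat h)&=W_n(t)+V(t,t)+\beta_n\|t\|^2+o(\|t\|^2),\\ B(\theta_0+t,h_0)&=V(t,t)+o(\|t\|^2).\end{aligned}$$

**(C8)** For every $K>0$ and all large $n$, $\;M_n(\widehat\theta,\widehat h)\ge\sup_{\gamma\in T_K}M_n(\theta_\gamma,\widehat h)+o_{P^*}(r_n^{-2})$.

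**(C9)** The finite dimensional marginals of
$$Y_n(\gamma)=r_n^2B_n(\theta_\gamma,h_0)+r_nW_n(\gamma)$$
converge weakly to those of $X=\Lambda+\mathbb G$. Here $\Lambda$ is deterministic and continuous, and $\mathbb G$ is a centered Gaussian process on $\mathbb R^k$ with $\operatorname{Var}(\mathbb G(\gamma)-\mathbb G(\gamma'))>0$ for $\gamma\ne\gamma'$.

**(C10)** For some $\delta_0>0$,
$$\int_0^\infty\sup_{\delta\le\delta_0}\sqrt{\log N_{[\,]}(\epsilon\|F_\delta\|_2,\mathcal M_\delta)}\,d\epsilon<\infty.$$

The next remark compares this formulation with the original one.

**Remark 1**

(i) The general framework of DVK allows dependent data and arbitrary $M_n$, and (S) is not listed in their Theorem 3. It is used in the proof of their Lemma 6, which treats $M_n(\cdot,h_0)$ as a sum of independent processes. Section 4 shows that the theorem is false without independence.

(ii) DVK state (C6) for the individual terms of the criterion. Its only role is to make $X_n$ and $Y_n$ elements of $\ell^\infty(T_K)$.

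(iii) The bound $r_n\|W_n\|=O_{P^*}(1)$ follows from the Hölder-type bound in their (C7) by taking $\delta=\delta_1$ there. Their condition on $V$ holds for every bilinear form. As in their proof, the terms $o(\|t\|^2)$ are understood uniformly in $n$ and in the sample. We use the two expansions only through (2) below.

(iv) DVK also assume that $\limsup_{\|\gamma\|\to\infty}X(\gamma)<\sup X$ almost surely, and that the maximizer of $X$ is measurable. We need neither assumption.

(v) DVK write $\gamma_0$ both for the maximizer on a ball and for the maximizer on $\mathbb R^k$. The limit in their proof is the latter. We state the two assertions separately.

**Theorem 1** *Assume (S) and (C1)–(C10). Then $X=\Lambda+\mathbb G$ has a version with continuous paths on $\mathbb R^k$, for which the following hold.*

*(a) For every $K>0$, $X_n\rightsquigarrow X$ in $\ell^\infty(T_K)$.*

*(b) For every $K>0$, almost surely $X$ has exactly one maximizer on $T_K$.*

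*(c) Almost surely $X$ has exactly one maximizer $\gamma_0$ on $\mathbb R^k$. After modification on a null set $\gamma_0$ is measurable, and $r_n(\widehat\theta-\theta_0)\rightsquigarrow\gamma_0$.*

## 4 Example

We show that identically distributed observations do not suffice in (S). The proof of Theorem 1 does not use this section.

Let $\xi_1,\xi_2,\dots$ be standard normal and $U$ uniform on $[1,2]$, all independent, and put $Z_i=(\xi_i,U)$. Take $\Theta=[-1,1]$, $\theta_0=0$, $r_n=\sqrt n$, no nuisance parameter, and
$$m_\theta(\xi,u)=\theta\xi-\tfrac12\theta^2+\tfrac14\theta^2\,1\{\theta\in S_u\},\qquad S_u=\{2^{-j}u:j\ge1\}.$$
The function $M_n(\theta)=P_nm_\theta$ is upper semicontinuous, so it has a maximizer $\widehat\theta$. From $M_n(\widehat\theta)\ge0$ we get $|\widehat\theta|\le4|\bar\xi_n|$, so (C1) and (C8) hold. For fixed $\theta$ the indicator vanishes almost surely. Hence (C2)–(C7) and (C9) hold with $F_\delta=\delta(|\xi|+1)$, $W_n=0$ and $X(\gamma)=\gamma\xi_1-\gamma^2/2$.

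To check (C10), note that $2^{-j}U$ has density $2^j\le2/\theta$ at $\theta\in[2^{-j},2^{1-j}]$. For an interval $I\subset[-\delta,\delta]$ with $\delta\le1$, it follows that
$$\mathbb E\sup_{\theta\in I}\theta^41\{\theta\in S_U\}\le\mathbb E\sum_{\theta\in I\cap S_U}\theta^4\le2\delta^3|I|.$$
For $\epsilon\le1$, intervals of length at most $\epsilon^2\delta$ thus give $O(\epsilon^{-2})$ brackets of size $O(\epsilon\delta)$, uniformly in $\delta$. For $\epsilon\ge2$ the single bracket $[-F_\delta,F_\delta]$ suffices. This proves (C10).

However, for $n\ge4$ the set $\sqrt n\,S_U$ meets $[1,2]$, and there $X_n$ has an isolated spike of height at least $1/4$. So $X_n$ stays at distance at least $1/8$ from the continuous functions on $T_2$, and (a) fails.

## Appendix: Proofs

We first prove the theorem, and then the three lemmas on which it relies.

**Proof of Theorem 1.** In Steps 1 and 2 we fix $K$ and take $n$ large enough that $K/r_n\le\delta_0$ and $\theta_\gamma\in\Theta$ for $\gamma\in T_K$. All remainder terms are uniform over $T_K$. By (C7),
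$$r_n^2B(\theta_\gamma,h_0)=V(\gamma,\gamma)+o(1),\qquad r_n^2B(\theta_\gamma,\widehat h)=r_nW_n(\gamma)+V(\gamma,\gamma)+o_{P^*}(1).\tag{2}$$

*Step 1: convergence of $Y_n$.* Let $f_{n,\gamma}=r_n^2n^{-1/2}(m_{\theta_\gamma}-m_{\theta_0})$. By (S) and (2),
$$Y_n(\gamma)=-\nu_nf_{n,\gamma}+r_nW_n(\gamma)+V(\gamma,\gamma)+o(1).$$
The second and third terms are Lipschitz on $T_K$ with constant $O_{P^*}(1)$. To obtain (1), it is therefore enough to show that
$$\mathbb E^*\sup_{f\in\mathcal F_n}|\nu_nf|\to0,\qquad \mathcal F_n=\{f_{n,\gamma}-f_{n,\gamma'}:\gamma,\gamma'\in T_K,\ \|\gamma-\gamma'\|<\eta_n\}.\tag{3}$$
Since $\mathcal F_n=-\mathcal F_n$, the absolute value can be dropped.

The class $\mathcal F_n$ has envelope $G_n=2r_n^2n^{-1/2}F_{K/r_n}$, and by (C4) there is $A>0$ with $\|G_n\|_2\le A$ for large $n$. Taking differences of brackets gives
$$\log N_{[\,]}(\epsilon,\mathcal F_n)\le H(\epsilon):=2\sup_{\delta\le\delta_0}\log N_{[\,]}(\epsilon A^{-1}\|F_\delta\|_2,\mathcal M_\delta).$$
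The function $\sqrt H$ is nonincreasing and, by (C10), integrable. In particular it is finite on $(0,\infty)$.

Fix $\sigma,b>0$. By (C5), $\|f\|_2\le\sigma$ on $\mathcal F_n$ for large $n$. By (C4) with $\eta=b/2$, there are measurable functions
$$R_n\ge \frac{G_n^2\,1\{G_n>b\sqrt n\}}{b\sqrt n}\qquad\text{with}\qquad\sqrt n\,PR_n\to0.$$
Every $f\in\mathcal F_n$ satisfies $f\ge-G_n\ge-b\sqrt n-R_n$. Lemma 2 gives
$$\limsup_n\mathbb E^*\sup_{f\in\mathcal F_n}\nu_nf\le16\int_0^\sigma\sqrt{H(\epsilon)}\,d\epsilon+bH(\sigma).$$
Letting $b\to0$ and then $\sigma\to0$ proves (3).

By (C9) and (W1), $Y_n$ converges weakly in $\ell^\infty(T_K)$ to a continuous version of $X$. Since $K$ is arbitrary, the restriction of $X$ to $\mathbb Q^k$ is almost surely uniformly continuous on bounded sets. Its continuous extension is a version that serves for all $K$, and we use it from now on.

*Step 2: elimination of $\widehat h$.* Evaluate the ratio in (C3) at $(\theta_\gamma,\widehat h)$, and let $\alpha_n$ be its supremum over $T_K$. By (C1) and (C3), $\alpha_n=o_{P^*}(1)$.

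Multiply the numerator and denominator by $r_n^2$. By (2), the numerator becomes $|X_n-Y_n|+o_{P^*}(1)$. The denominator becomes
$$1+|X_n|+|Y_n-r_nW_n|+O_{P^*}(1)\le|X_n-Y_n|+O_{P^*}(1),$$
because $\sup_{T_K}|Y_n|=O_{P^*}(1)$ by Step 1. Hence
$$(1-\alpha_n)|X_n-Y_n|\le\alpha_nO_{P^*}(1)+o_{P^*}(1).$$
Thus $\sup_{T_K}|X_n-Y_n|=o_{P^*}(1)$, and (a) follows from (W2).

*Step 3: the maximizers.* Assertion (b) is Lemma 4. For (c), put $\widehat\gamma_n=r_n(\widehat\theta-\theta_0)$. Let $C$ be a nonempty compact set and $j$ a positive integer with $C\subset T_j$. By (C8), (a) and (W2),
$$\begin{aligned}\limsup_n\mathbb P^*(\widehat\gamma_n\in C)&\le\limsup_n\mathbb P^*\Big(\sup_CX_n\ge\sup_{T_j}X_n-1/j\Big)\\&\le\mathbb P\Big(\max_CX\ge\max_{T_j}X-1/j\Big).\end{aligned}$$
As $j\to\infty$, the last events decrease to $A_C=\{\max_CX=\sup_{\mathbb R^k}X\}$. Therefore
$$\limsup_n\mathbb P^*(\widehat\gamma_n\in C)\le\mathbb P(A_C).\tag{4}$$

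By (4) and (C1), $\mathbb P(A_{T_K})\to1$ as $K\to\infty$, so a global maximizer exists almost surely. It is almost surely unique by (b), because two global maximizers would lie in a common $T_j$. Call it $\gamma_0$, and set $\gamma_0=0$ on a measurable null set containing the exceptional paths. Off that set, $\{\gamma_0\in C\}$ coincides with $A_C$ for every nonempty compact $C$. Hence $\gamma_0$ is measurable.

Finally, for closed $C$, apply (4) to $C\cap T_K$, if it is nonempty, to get
$$\limsup_n\mathbb P^*(\widehat\gamma_n\in C)\le\mathbb P(\gamma_0\in C)+\limsup_n\mathbb P^*(\|\widehat\gamma_n\|>K).$$
The last term tends to zero as $K\to\infty$, and (W2) gives (c). □

**Lemma 2** *Let $Z_1,\dots,Z_n$ be i.i.d. with law $P$. Let $\sigma>0$, $b\ge0$, and let $R\ge0$ be measurable. Let $\mathcal F$ be a nonempty class of measurable functions satisfying $\|f\|_2\le\sigma$ and $f\ge-b\sqrt n-R$. If $\log N_{[\,]}(\epsilon,\mathcal F)\le H(\epsilon)$ for a finite nonincreasing function $H$ on $(0,\sigma]$, then*
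$$\mathbb E^*\sup_{f\in\mathcal F}\nu_nf\le16\int_0^\sigma\sqrt{H(\epsilon)}\,d\epsilon+bH(\sigma)+\sqrt n\,PR.$$

**Proof.** For $j\ge0$ put $\epsilon_j=2^{-j}\sigma$ and $H_j=H(\epsilon_j)$, and cover $\mathcal F$ by at most $e^{H_j}$ brackets of size at most $\epsilon_j$. Given $f$, let $l_j$ be the lower end of one of these brackets that contains $f$. Then $l_j\le f$ and $\|f-l_j\|_2\le\epsilon_j$. Define
$$L_j=\max(-b\sqrt n,\,l_0,\dots,l_j),\qquad D_0=L_0,\qquad D_j=L_j-L_{j-1}\quad(j\ge1).$$
As $f$ varies, $D_j$ ranges over at most $\exp(H_0+\dots+H_j)$ functions. We have $D_0\ge-b\sqrt n$ and $|D_0|\le|l_0|$, while for $j\ge1$,
$$0\le D_j=(l_j-L_{j-1})^+\le f-l_{j-1}.$$
Consequently $\|D_j\|_2\le2\epsilon_j$ for all $j\ge0$.

For every $J$ we have $f=\sum_{j=0}^JD_j+(f-L_J)$ and $-R\le f-L_J\le f-l_J$. It follows that
$$\sup_{f}\nu_nf\le\sum_{j=0}^J\max_f\nu_nD_j+\sqrt n\,\epsilon_J+\sqrt n\,P_nR.$$
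The right side is measurable. Apply Lemma 3 to each maximum, with the given $b$ when $j=0$ and with $b=0$ when $j\ge1$. Letting $J\to\infty$, with $n$ fixed, yields
$$\mathbb E^*\sup_f\nu_nf\le4\sum_{j\ge0}\epsilon_j\sum_{i\le j}\sqrt{H_i}+bH_0+\sqrt n\,PR.$$
The first term on the right equals $8\sum_i\epsilon_i\sqrt{H_i}$. Since $H$ is nonincreasing, $\epsilon_i\sqrt{H_i}\le2\int_{\epsilon_{i+1}}^{\epsilon_i}\sqrt{H(\epsilon)}\,d\epsilon$, and the result follows. □

**Lemma 3** *Let $Z_1,\dots,Z_n$ be i.i.d. with law $P$, and let $a,b\ge0$ and $s>0$. If $\mathcal G$ is a nonempty set of at most $e^a$ measurable functions satisfying $g\ge-b\sqrt n$ and $\|g\|_2\le s$, then*
$$\mathbb E\max_{g\in\mathcal G}\nu_ng\le2s\sqrt a+ba.$$

**Proof.** If $a=0$, the left side is zero. Otherwise let $\lambda=(b+s/\sqrt a)^{-1}$, so that $\lambda g/\sqrt n\ge-1$. Since $e^{-x}\le1-x+x^2$ for $x\ge-1$, independence gives
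$$\mathbb Ee^{\lambda\nu_ng}\le e^{\lambda\sqrt nPg}\Big(1-\frac{\lambda Pg}{\sqrt n}+\frac{\lambda^2s^2}{n}\Big)^n\le e^{\lambda^2s^2}.$$
By Jensen's inequality,
$$\mathbb E\max_g\nu_ng\le\frac1\lambda\log\sum_g\mathbb Ee^{\lambda\nu_ng}\le\frac a\lambda+\lambda s^2\le ba+2s\sqrt a.\qquad\square$$

**Lemma 4** *Let $X$ be a Gaussian process with continuous paths on a nonempty compact set $T\subset\mathbb R^k$. If $\operatorname{Var}(X(\gamma)-X(\gamma'))>0$ for $\gamma\ne\gamma'$, then almost surely $X$ has exactly one maximizer on $T$.*

**Proof.** Almost sure convergence of jointly Gaussian variables implies convergence in $L_2$, so the covariance function $\Sigma$ of $X$ is continuous. Fix $t\in T$. We claim that, almost surely, $\Sigma(\cdot,t)$ is constant on the set of maximizers.

This is trivial if $\Sigma(t,t)=0$. Otherwise put $c=\Sigma(\cdot,t)/\Sigma(t,t)$. The process $X'=X-X(t)c$ is uncorrelated with $X(t)$, hence independent of it. The function
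$$\varphi(x)=\max_{\gamma\in T}\{X'(\gamma)+xc(\gamma)\}$$
is finite and convex, so it is differentiable outside a countable set determined by $X'$. Since $X(t)$ has a density, Fubini's theorem shows that $\varphi$ is almost surely differentiable at $X(t)$. If $\gamma$ maximizes $X$, the line $x\mapsto X'(\gamma)+xc(\gamma)$ supports $\varphi$ at $X(t)$. Hence $c(\gamma)=\varphi'(X(t))$, which proves the claim.

Almost surely the claim holds for all $t$ in a countable dense subset of $T$, and then by continuity for all $t\in T$. On this event any two maximizers $\gamma,\gamma'$ satisfy $\Sigma(\gamma,\cdot)=\Sigma(\gamma',\cdot)$. Thus $\Sigma(\gamma,\gamma)-2\Sigma(\gamma,\gamma')+\Sigma(\gamma',\gamma')=0$, which forces $\gamma=\gamma'$. □
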